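# Two Copies Suffice: Replicating Equations in Accelerated Projection-Based Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

In accelerated projection-based consensus (APC), a taskmaster divides the equations of $Ax=b$ among $m$ machines. The convergence time is of order $\sqrt{\kappa(X)}$, where $X$ is the average of the projections onto the machines' row spaces. We ask how much is gained if an equation may be stored more than once.

Suppose the rows have unit norm, $\alpha I\preceq A^TA\preceq\beta I$, and each machine may hold $1+\delta$ times its share, with $0\le\delta\le1$. We show that the worst-case value of $\kappa(X)$ under the best placement is $\Theta(\min\{\beta,m/\delta\}/\alpha)$. Thus the best disjoint partition matches the heavy-ball method up to a constant and in general does no better, while any fixed overhead removes the dependence on $\|A\|$. No equation needs more than two copies.

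We also find the asymptotically sharp constant when the number of copies is limited and the loads are not. With $r$ copies of each equation, one can always achieve $X\succeq A^TA(A^TA+\lambda I)^{-1}$ for $\lambda=\frac{m-1}{m-2}\cdot\frac{m-r}{r-1}$, and no $\lambda<\frac{m-r}{r-1}$ works for all $A$. This is a Kadison–Singer type theorem with no hypothesis on the operator norm.

## 1 Introduction

When a linear system is too large for one processor, its equations are spread over many machines, which then cooperate in rounds. For gradient methods, the number of rounds does not depend on which machine holds which equation. For projection methods it does, so the placement of the data becomes part of the algorithm.

Azizan-Ruhi, Lahouti, Avestimehr and Hassibi [1] introduced APC and showed that its rate is that of the distributed heavy-ball method (D-HBM), with $\kappa(X)$ in place of $\kappa(A^TA)$. They suggested, with experimental support, that $X$ is often much better conditioned. Their machines hold disjoint sets of equations. In this paper we ask the following question.

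> What can the taskmaster guarantee about $\kappa(X)$ by choosing the placement, and how does the guarantee improve if the machines have spare memory for copies?

Every partition satisfies $\kappa(X)\le m\,\kappa(A^TA)$; see [5] for the sharpness of this factor. Velasevic et al. [21] bound $\kappa(X)$ through angles between the row spaces, and point to the difficulty of choosing the assignment. Replication itself is an established idea. Duff et al. [8] use it, with heuristic selection rules, in the block Cimmino method. For elliptic problems, the effect of overlap on Schwarz methods is classical [7]. For arbitrary matrices, however, the paving bounds [17] and their extension to overlapping blocks [11] do not get past $\kappa(A^TA)$. The guarantees we know of that do get past it resample the blocks [16], mix the equations and keep logarithmically many copies [6], or add a deflation step [10, 14].

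Our main contribution is the trade-off between storage and convergence, up to absolute constants in all parameters (Section 3). We then determine the worst-case value of $r$ copies to within a factor $\frac{m-1}{m-2}$, by a new barrier argument for interlacing polynomials (Section 4). Section 5 compares the results with earlier ones. The proofs are in the supplementary material.

## 2 The Setup

Let $A\in\mathbb R^{N\times n}$ have full column rank and rows $a_1^T,\dots,a_N^T$, and let $Ax=b$ be consistent. Write $H=A^TA$. There are $m\ge2$ machines. Whenever loads are discussed, $m$ divides $N$ and $p=N/m$.

A *placement* is a list of sets $S_1,\dots,S_m\subseteq[N]$, which may overlap. The *load* of machine $i$ is $|S_i|$. Let $A_S$ consist of the rows indexed by $S$, let $H_S=A_S^TA_S$, and let $\Pi_i$ be the orthogonal projection onto the row space of $A_{S_i}$. Define
$$X=\frac1m\sum_{i=1}^m\Pi_i ,$$
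and denote its extreme eigenvalues by $\mu_{\min}\le\mu_{\max}\le1$. Rescaling a row does not change $X$.

Starting from local solutions $x_i(0)$, APC iterates
$$x_i(t+1)=x_i(t)+\gamma(I-\Pi_i)(\bar x(t)-x_i(t)),\qquad \bar x(t+1)=\frac\eta m\sum_{i}x_i(t+1)+(1-\eta)\bar x(t).$$
A placement is a partition of the consistent system obtained by stacking the subsystems. Hence [1, Theorem 1] applies, and the optimal rate is $(\sqrt{\kappa(X)}-1)/(\sqrt{\kappa(X)}+1)$.

Our basic target is the inequality
$$X\succeq H(H+\lambda I)^{-1},\tag{1}$$
which implies $\kappa(X)\le1+\lambda/\lambda_{\min}(H)$ regardless of $\|A\|$.

For an $N\times N$ matrix $G$, we write $G_S$ for the principal submatrix on $S$, and $G_S^{-1}$ for its inverse padded with zeros to size $N\times N$. The all-ones vector and matrix are $\mathbf 1$ and $J$.

## 3 Projection-Based Consensus with Replication

### 3.1 The Algorithm

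The taskmaster cuts the system into small cells, each of which approximates the whole system in the directions where $H$ is large. Two machines that share a cell must nearly agree in those directions. Sharing cells along the edges of an expander spreads this agreement to all machines.

There are absolute constants $d$ and $\chi$ such that, for every $m$, one can construct a connected graph on $[m]$ with maximum degree at most $d$ whose nonzero Laplacian eigenvalues are within a factor $\chi$ of one another. (Use [2], and complete graphs for small $m$.) Fix such a graph.

**Algorithm 1: Placement with overhead $\delta$**

1. Set $\lambda_0=\lambda/(6\chi)$ and $W=H+\lambda_0I$. Let $M$ be the power of two in $[\,2(d+1)m/\delta,\ 4(d+1)m/\delta\,)$.
2. By repeated halving (Lemma 5), partition $[N]$ into $M$ cells whose sizes differ by at most one, so that every cell $E$ satisfies
$$H-\tfrac12W\preceq MH_E\preceq H+\tfrac12W.\tag{2}$$
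3. Deal the cells to the machines cyclically, largest first.
4. If $N\ge M$, then for each edge $\{i,k\}$ with $i<k$, copy to machine $k$ one cell dealt to machine $i$. Use a different cell for each edge.

### 3.2 Convergence Analysis

Let $\ell_j(\lambda)=a_j^T(H+\lambda I)^{-1}a_j$ be the ridge leverage score of row $j$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\delta\le1$ and $\lambda>0$, and suppose that $\ell_j(\lambda)\le c\delta/m$ for all $j$. Then Algorithm 1 stores each equation on at most two machines, has loads at most $(1+\delta)p$, and satisfies (1).*

*In particular, if the rows have unit norm, one may take $\lambda=m/(c\delta)$, and*
$$\kappa(X)\le1+\frac{m}{c\,\delta\,\lambda_{\min}(A^TA)}.$$

For example, let $A$ be square with $AA^T=(I+J)/2$. Then $\kappa(A^TA)=N+1$, and every partition into equal blocks also has $\kappa(X)=N+1$. Two copies give $\kappa(X)=O(m)$.

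If rows of high leverage may receive more copies, the placement removes the leading singular values of any matrix.

**Corollary 2.** *Let $A$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and let $1\le k<n$. There is a placement with loads at most $2p+O(k)$ and*
$$\kappa(X)\le1+\frac1k\sum_{l>k}\frac{\sigma_l^2}{\sigma_n^2}.$$

### 3.3 Optimality

Define
$$\mathcal K(\alpha,\beta,m,\delta)=\sup_A\ \min_{|S_i|\le(1+\delta)p}\kappa(X),$$
where $A$ ranges over matrices of all sizes with unit rows and $\alpha I\preceq A^TA\preceq\beta I$.

**Theorem 3.** *There are absolute constants $C$ and $m_0$ such that, for $0<\alpha\le\frac12$, $\beta\ge4$, $0\le\delta\le1$ and $m\ge m_0$,*
$$\frac{\min\{\beta,\,m/\delta\}}{C\alpha}\ \le\ \mathcal K(\alpha,\beta,m,\delta)\ \le\ \frac{C\min\{\beta,\,m/\delta\}}{\alpha},$$
*where $m/0=\infty$. The upper bound uses at most two copies of each equation. The lower bound holds for square systems and allows any number of copies.*

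At $\delta=0$, the proof shows that every system with unit rows has an equal partition with $\kappa(X)=O(\kappa(A^TA))$, and that some systems have no substantially better one. In the worst case, replication starts to help at $\delta\approx m/\beta$.

### 3.4 Computational Complexity

The APC iteration and its messages are unchanged. The local work per round grows from $2pn$ to at most $2(1+\delta)pn$.

Algorithm 1 runs in deterministic polynomial time by the algorithmic Kadison–Singer theorem of Ezeunala and Jiang [9], using a close rational approximation of $W^{-1/2}$. Its constants are large, and we do not claim that it is cheaper than solving one system directly.

## 4 The Sharp Value of $r$ Copies

We now limit the number of copies and leave the loads free. Let $\lambda^*(m,r)$ be the infimum of those $\lambda$ for which every $A$ with rows of norm at most one has a placement that satisfies (1) and stores each equation at most $r$ times.

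**Theorem 4.** *We have $\lambda^*(m,1)=\infty$. For $2\le r\le m-1$,*
$$\frac{m-r}{r-1}\ \le\ \lambda^*(m,r)\ \le\ \lambda_{m,r}:=\frac{m-1}{m-2}\cdot\frac{m-r}{r-1}.$$
*Moreover, for every positive definite $G$ with diagonal entries at most one, there are sets $S_1,\dots,S_m$, covering each index exactly $r$ times, such that*
$$\frac1m\sum_{i=1}^mG_{S_i}^{-1}\succeq(G+\lambda_{m,r}I)^{-1}.\tag{3}$$

For two copies this reads $m-2\le\lambda^*(m,2)\le m-1$. By Theorem 1, requiring loads at most $2p$ as well costs no more than a constant factor.

**Fixing the blocks costs about one copy.** Let a random set $S$ contain each index independently with probability $r/m$. Insert $u=(m/r)v_S$, where $v_S$ is $v$ set to zero outside $S$, in $y^TG_S^{-1}y\ge2y^Tu-u^TGu$. Taking expectations and maximizing over $v$ gives the known bound (cf. [19])
$$\mathbb E\,G_S^{-1}\succeq\Big(G+\frac{m-r}{r}I\Big)^{-1},$$
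with equality at $G=I$. Passing from this average over all subsets to $m$ fixed subsets essentially changes the denominator from $r$ to $r-1$.

**The smallest case contains Kadison–Singer.** Take $m=3$ and $r=2$, so that $\lambda_{3,2}=2$. Let $P$ be an orthogonal projection with diagonal at most $1/15$, and put $G=(I+15P)/2$. The complements of $S_1,S_2,S_3$ partition the indices. For a unit vector $y$ supported on one complement, (3) and $G_S^{-1}\preceq G^{-1}$ give
$$\tfrac23\,y^TG^{-1}y\ge y^T(G+2I)^{-1}y,$$
which rearranges to $y^TPy\le56/57$. This is the real case of Weaver's statement $KS_3$ [22], first proved in [15].

## 5 Comparison with Related Methods

Table 1 lists the condition numbers whose square roots determine the convergence times.

| Method | Load | Worst-case condition number |
|---|---|---|
| D-HBM | $p$ | $\beta/\alpha$ |
| APC, arbitrary partition | $p$ | at most $m\beta/\alpha$ |
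| APC, best partition (Theorem 3) | $p$ | $\Theta(\beta/\alpha)$ |
| APC, best placement (Theorem 3) | $(1+\delta)p$ | $\Theta(\min\{\beta,m/\delta\}/\alpha)$ |

*Table 1: Guarantees for unit rows and $\alpha I\preceq A^TA\preceq\beta I$.*

### 5.1 Row Pavings and Coverings

If every row lies in at least $r$ blocks, the arguments of [17, 11] give $\mu_{\min}\ge r\lambda_{\min}(H)/(m\max_i\|H_{S_i}\|)$. Since $\max_i\|H_{S_i}\|\ge r\|H\|/m$, this bound never exceeds $1/\kappa(H)$, for any covering. Theorems 1 and 4 have no such limit.

### 5.2 Randomly Sampled Blocks

Tu et al. [20] used a combination of $I$ and $J$ to show that fresh random blocks can be arbitrarily better than a fixed partition. Our lower bounds build on that example.

Under determinantal sampling, the expected projection is exactly the right side of (1); see [16]. Kaczmarz++ [6] approaches this guarantee with a stored collection of blocks, after a randomized Hadamard transform and with logarithmic redundancy. Corollary 2, with $k=O(p)$, obtains it from the original equations with constant redundancy and no logarithm. The preprocessing in [6] is much faster than ours.

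### 5.3 Deflation

Low-rank preconditioning [10] and subspace-constrained Kaczmarz [14] also remove large singular values. They change the iteration and use one common subspace throughout. In Theorem 1, the taskmaster stores no equations during the iteration, and no equation is known to more than two machines.

## 6 Conclusion

We determined the worst-case value of spare memory for APC. Without it, the best partition ties with the heavy-ball method. With overhead $\delta$, the quantity $\|A\|^2$ is effectively capped at $m/\delta$, and two copies of each equation are enough for this.

We have not shown that the sharp constant of Theorem 4 can be attained with equal loads or in polynomial time. We also leave open whether the factor $\frac{m-1}{m-2}$ is necessary.

# Supplementary Material

## A Proofs of Theorem 1 and Corollary 2

We use the following form of the Kadison–Singer theorem; see [12] for existence and [9] for an algorithm.

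> **(KS)** If $\|v_k\|^2\le\epsilon$ for all $k$ and $\|\sum_kv_kv_k^T\|\le L$, then there are signs $s_k$ with $\|\sum_ks_kv_kv_k^T\|\le13\sqrt{\epsilon L}$.

The next lemma is a version of the iterated halving of [18] and the binary selectors of [3]. We include a proof from the rank-one statement.

**Lemma 5.** *Let $u_1,\dots,u_N$ satisfy $\|u_j\|^2\le\ell$. Put $K_E=\sum_{j\in E}u_ju_j^T$, and suppose that $K=K_{[N]}\preceq I$. If $M$ is a power of two with $M\ell\le c_1:=10^{-6}$, then $[N]$ has a partition into $M$ cells, of sizes $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$, each satisfying $\|MK_E-K\|\le\frac12$.*

*Proof.* Suppose a cell $E$ obtained after $t$ halvings has $\|2^tK_E-K\|\le\frac12$. Pair its vectors, adding a zero vector if needed. For each pair form $v=(u_j,u_k)\in\mathbb R^{2n}$. Then $\|v\|^2\le2\ell$ and $\|\sum vv^T\|\le2\|K_E\|\le3\cdot2^{-t}$.

Take the signs from (KS). Send $j$ to $E'$ and $k$ to $E''$ if the sign is positive, and do the reverse otherwise. The matrix $K_{E'}-K_{E''}$ is the difference of the two diagonal blocks of the signed sum. Therefore
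$$\|2^{t+1}K_{E'}-2^tK_E\|=2^t\|K_{E'}-K_{E''}\|\le2^t\cdot26\sqrt{6\ell\,2^{-t}}\le64\sqrt{2^t\ell},$$
and the same holds for $E''$. Over all levels these errors sum to at most $155\sqrt{M\ell}<\frac12$, which closes the induction. $\square$

*Proof of Theorem 1.* Put $u_j=W^{-1/2}a_j$. Since $W\succeq(H+\lambda I)/(6\chi)$, we have $M\|u_j\|^2\le24\chi(d+1)c$. With $c=c_1/(24\chi(d+1))$, Lemma 5 gives (2). Write $\|v\|_W^2=v^TWv$. The two sides of (2) imply
$$H_E\preceq\frac{3}{2M}W,\qquad\text{and}\qquad A_Ev=0\ \Longrightarrow\ \|v\|_W^2\le2\lambda_0\|v\|^2.\tag{4}$$

**Loads.** Each machine is dealt at least $d$ and at most $2M/m$ cells, so Step 4 is possible. Let $O_i$ be the set of rows dealt to machine $i$ in Step 3. The numbers $|O_i|$ differ by at most the largest cell size. If $N\ge M$, the final loads are at most
$$p+(d+1)\lceil N/M\rceil\le p+2(d+1)N/M\le(1+\delta)p.$$
If $N<M$, all cells have size zero or one, and all loads equal $p$. In that case some cell is empty, so the last inequality in (4) holds for every $v$.

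**The inequality.** Fix $x$, and put
$$z_i=\Pi_ix,\qquad\bar z=\frac1m\sum_iz_i,\qquad\Delta=\frac1m\sum_i\|z_i-\bar z\|^2.$$
Then $x^TXx=\|\bar z\|^2+\Delta$, and $a_j^Tz_i=a_j^Tx$ for every $j\in S_i$.

If machines $i$ and $k$ share a cell $E$, then $A_E(z_i-z_k)=0$. In both cases above, every edge therefore satisfies $\|z_i-z_k\|_W^2\le2\lambda_0\|z_i-z_k\|^2$. Sum over the edges. Bound the left side below using the smallest nonzero Laplacian eigenvalue, and the right side above using the largest. This gives
$$\frac1m\sum_i\|z_i-\bar z\|_W^2\le2\chi\lambda_0\Delta=\frac{\lambda\Delta}{3}.$$
The sets $O_i$ partition the rows, and $H_{O_i}\preceq3W/m$ by (4). Hence
$$\|A(x-\bar z)\|^2=\sum_i\|A_{O_i}(z_i-\bar z)\|^2\le\lambda\Delta.$$
It follows that
$$x^TXx\ge\min_z\Big(\|z\|^2+\frac1\lambda\|A(x-z)\|^2\Big)=x^TH(H+\lambda I)^{-1}x.$$
For unit rows we have $\ell_j(\lambda)\le1/\lambda$, which gives the last assertion. $\square$

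*Proof of Corollary 2.* Take $\lambda=\frac1k\sum_{l>k}\sigma_l^2$. Then
$$\sum_j\ell_j(\lambda)=\sum_l\frac{\sigma_l^2}{\sigma_l^2+\lambda}\le2k.$$
Replace row $j$ by $t_j=\max\{1,\lceil m\ell_j(\lambda)/c\rceil\}$ copies of $a_j/\sqrt{t_j}$, and add zero rows until $m$ divides the number of rows. The matrix $H$ is unchanged, all scores are at most $c/m$, and there are at most $N+2km/c+m$ rows. Apply Theorem 1 with $\delta=1$. $\square$

## B Proof of Theorem 3

### B.1 The Upper Bound

Theorem 1 gives the bound $O(m/(\delta\alpha))$. It remains to find a partition into blocks of size $p$ with $\kappa(X)=O(\beta/\alpha)$. We use the Feichtinger theorem [15, 4].

> For every $B$ there are $L$ and $c_2>0$ such that any family of unit vectors with $\|\sum_ja_ja_j^T\|\le B$ splits into at most $L$ pieces, each with Gram matrix at least $c_2I$.

Let $M$ be the largest power of two not exceeding $\max\{1,c_1\min(m,\beta)\}$. Then $\frac{c_1}2\min(m,\beta)\le M\le m$. Apply Lemma 5 to $a_j/\sqrt\beta$, or use a single cell if $M=1$. Each cell has at least $p$ rows and satisfies $\|H_E\|\le3\beta/(2M)$.

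List the rows cell by cell, and cut the list into $m$ consecutive blocks of size $p$. Each block meets at most two cells, so $\Pi_i\succeq H_{S_i}/\|H_{S_i}\|\succeq MH_{S_i}/(3\beta)$. Thus
$$m\mu_{\min}\ge\frac{M\alpha}{3\beta}.$$

It suffices to arrange that $m\mu_{\max}=O(M)$. If $\beta\ge m$, this follows from $\mu_{\max}\le1$.

If $\beta<m$, then $\|H_E\|\le3/c_1$. Split each cell by the Feichtinger theorem with $B=3/c_1$, and list it piece by piece. At most $LM$ blocks fail to lie within one piece. Every other block has $\Pi_i\preceq H_{S_i}/c_2$. Hence $m\mu_{\max}\le LM+\beta/c_2=O(M)$. $\square$

### B.2 The Lower Bound

**The system.** There is an absolute $\theta\in(0,\frac1{16}]$ such that, for all large even $N$, some orthogonal matrix $U$ of order $N/2$ has the following property: every submatrix with at most $\theta N$ rows and at most $\theta N$ columns has norm at most $\frac12$.

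This is the usual net argument. For Haar-distributed $U$ and fixed unit vectors $u,v$, we have $\mathbb P(|u^TUv|>\frac14)\le2e^{-N/64}$. Put $s=\lfloor\theta N\rfloor$. Taking $\frac14$-nets on all supports of size $s$ requires at most $\binom{N/2}{s}^29^{2s}$ pairs, so a union bound succeeds for small $\theta$.

Let $m\ge m_0=2/\theta$. Take $N$ to be a large multiple of $2m$, so that $\tau=\beta/(2N)\le\frac14$. Define
$$R=\begin{bmatrix}0&U\\U^T&0\end{bmatrix},\qquad G=(1-\tau)I+(1-\tau-\alpha)R+\tau J,\qquad A=G^{1/2}.$$
The matrix $R$ has zero diagonal and eigenvalues $\pm1$. Hence $A$ has unit rows, and $\alpha I\preceq G\preceq(2+\beta/2)I\preceq\beta I$.

Consider any placement with loads at most $(1+\delta)p\le\theta N$. Let $r_j$ be the number of copies of row $j$. We may assume $r_j\ge1$, since otherwise $X$ is singular.

Put $Y=\sum_iG_{S_i}^{-1}$. Since $mX=AYA$, the Rayleigh quotients of $mX$ are the ratios $y^TYy/y^TG^{-1}y$. From $\|R_{S_i}\|\le\frac12$ we get
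$$\tfrac13(I+\tau J)_{S_i}\preceq G_{S_i}\preceq\tfrac32(I+\tau J)_{S_i}.$$
Thus $\frac23Y_0\preceq Y\preceq3Y_0$, where $Y_0=\sum_i(I+\tau J)_{S_i}^{-1}$. Explicitly,
$$y^TY_0y=\min_{t\in\mathbb R^m}\sum_{k=1}^m\Big(\frac{t_k^2}{\tau}+\sum_{j\in S_k}(y_j-t_k)^2\Big).\tag{5}$$

**The largest eigenvalue.** We have
$$\mathbf 1^TY_0\mathbf 1=\sum_i\frac{|S_i|}{1+\tau|S_i|}\ge\frac N{1+\beta/m}.$$
Also $\mathbf 1^TG^{-1}\mathbf 1\le1/\tau$, because $G\succeq\tau J$. Therefore
$$m\mu_{\max}\ge\frac{\beta}{3(1+\beta/m)}\ge\frac{\min\{\beta,m\}}6.\tag{6}$$

**The smallest eigenvalue.** Define $y^{(i)}$ by $y^{(i)}_j=1/r_j$ for $j\in S_i$, and zero elsewhere. Use the $i$th coordinate vector as $t$ in (5). A row $j\in S_i$ contributes
$$(1-1/r_j)^2+(r_j-1)/r_j^2=(r_j-1)/r_j,$$
and the other rows contribute nothing. The sum over $i$ is thus at most $\sum_j(r_j-1)+m/\tau$. The choice $t=0$ gives a sum of $N$ instead. Hence
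$$\sum_iy^{(i)T}Yy^{(i)}\le3N\min\{1,\ \delta+2m/\beta\}.\tag{7}$$

On the subspace $\ker(R+I)\cap\mathbf 1^\perp$, the matrix $G$ acts as $\alpha I$. The projection onto this subspace is $(I-R)/2-hh^T$ for some $h$ with $\|h\|\le1$. Since $y^{(i)}$ is supported on $S_i$,
$$\alpha\,y^{(i)T}G^{-1}y^{(i)}\ge\tfrac14\|y^{(i)}\|^2-(h^Ty^{(i)})^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_i\|y^{(i)}\|^2=\sum_j\frac1{r_j}\ge\frac N2,\qquad\sum_i(h^Ty^{(i)})^2\le\theta N\sum_j\frac{h_j^2}{r_j}\le\frac N{16}.$$
So $\sum_iy^{(i)T}G^{-1}y^{(i)}\ge N/(16\alpha)$. With (7), this gives
$$m\mu_{\min}\le48\alpha\min\{1,\ \delta+2m/\beta\}.$$
Combining this with (6), separately for $\beta\le m$ and $\beta>m$, yields $\kappa(X)\ge\min\{\beta,m/\delta\}/(864\alpha)$. $\square$

## C Proof of Theorem 4

We follow the interlacing and barrier framework of Marcus, Spielman and Srivastava [15]. Derivatives of powers of a determinant were used for paving in [13]. The new steps are the indefinite matrix (8) and Lemma 7, in which the barrier point never moves.

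A nonzero real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use two standard facts; see [15, Sections 3 and 4] for background.

- **(S1)** For real symmetric $Q$, the polynomial $\det(Q+\operatorname{diag}\zeta)$ is stable. Products, derivatives in nonnegative directions, identification of variables, and real specialization take stable polynomials to stable polynomials or to zero. Stable univariate polynomials are real-rooted.
- **(S2)** Suppose finitely many polynomials have the same degree and positive leading coefficients, and all their convex combinations are real-rooted. Then one of them has largest root at most the largest root of their sum.

In Sections C.1–C.3, let $2\le r\le m-1$, $\lambda=\lambda_{m,r}$ and $w=1/\lambda$.

### C.1 Reduction to a Principal Submatrix

On $\mathbb R^N\otimes\mathbb R^m$, define
$$Q=G^{-1}\otimes\Big(I-\frac Jm\Big)-wI\otimes\frac Jm.\tag{8}$$
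For a placement, let $\Omega=\{(j,i):j\notin S_i\}$.

**Lemma 6.** *If $Q_\Omega\succeq0$, then (3) holds.*

*Proof.* Fix $y$. By the Schur complement formula, $y^TG_{S_i}^{-1}y$ is the minimum of $v^TG^{-1}v$ over vectors $v$ that agree with $y$ on $S_i$. Let $v_i$ be the minimizer, and let $\bar v$ be the average of the $v_i$.

The vector $(y-v_1,\dots,y-v_m)$ is supported on $\Omega$. The hypothesis therefore gives
$$\frac1m\sum_i(v_i-\bar v)^TG^{-1}(v_i-\bar v)\ge w\|y-\bar v\|^2.$$
Consequently,
$$\frac1m\sum_iv_i^TG^{-1}v_i\ge\bar v^TG^{-1}\bar v+w\|y-\bar v\|^2\ge y^T(G+\lambda I)^{-1}y.\qquad\square$$

### C.2 The Barrier Argument

Call $f(z_1,\dots,z_N)$ *good* if it is stable and positive on $[0,\infty)^N$. Put $\Phi_k^f=\partial_kf/f$, and let $\mathbf e_j$ be the $j$th coordinate vector.

For good $f$ and $z\ge0$, the restriction to a coordinate line has only negative roots. Thus
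$$f(z+t\mathbf e_j)=f(z)\prod_l(1+\xi_lt),\qquad\xi_l>0,\qquad\Phi_j^f(z)=\sum_l\xi_l\ge0.\tag{9}$$
Moreover, for each $k$,
$$\Phi_k^f(z+t\mathbf e_j)=\omega_0+\sum_l\frac{\omega_l}{1+\xi_lt},\qquad\omega_0,\omega_l\ge0.\tag{10}$$

To see (10), note that stability gives $\operatorname{Im}\Phi_k^f\le0$ when all variables are in the upper half-plane. By continuity, the left side of (10) is a real rational function of $t$ with nonpositive imaginary part on the upper half-plane. Such a function is an affine function of nonpositive slope plus simple real poles with positive residues. Its poles are among the roots in (9). It is nonnegative for all $t\ge0$, so the slope is zero and the constant term is nonnegative.

Formula (10) has two consequences.

1. Each $\Phi_k^f$ is nonincreasing in every coordinate on $[0,\infty)^N$.
2. Each $\partial_kf$ is good or identically zero. Indeed, if it vanishes at some $z\ge0$, then by monotonicity it vanishes on $z+[0,\infty)^N$.

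Let $e_s$ denote the elementary symmetric polynomial of degree $s$. For $\nu$ nonnegative numbers and $1\le s\le\nu$, Newton's inequalities give
$$e_s\le\frac{\nu-s+1}{s}\cdot\frac{e_1}{\nu}\cdot e_{s-1}.\tag{11}$$

Define the operator
$$T_jf=\frac1{r!}\,\partial_j^r\big((z_j-w)f\big).$$

**Lemma 7.** *Let $f$ be good, of degree $m-1$ in $z_j$, with $\Phi_j^f(0)\le m-1$. Then $T_jf$ is good, and $\Phi_k^{T_jf}(0)\le\Phi_k^f(0)$ for all $k\ne j$.*

*Proof.* Fix $z\ge0$, and pad the list $\xi$ in (9) with zeros to length $m-1$. By monotonicity, $e_1(\xi)\le m-1$. The polynomial $\partial_j^{r-1}f$ is nonzero and hence good, so $e_{r-1}(\xi)>0$. By (11),
$$e_r(\xi)\le\frac{m-r}r\,e_{r-1}(\xi)<\lambda e_{r-1}(\xi).$$
The value $T_jf(z)$ is the coefficient of $t^r$ in $(t+z_j-w)f(z+t\mathbf e_j)$. Therefore
$$T_jf(z)=f(z)\big(e_{r-1}(\xi)+(z_j-w)e_r(\xi)\big)>0.$$
Together with (S1), this shows that $T_jf$ is good.

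Now take $z=0$ and write $\psi=e_{r-1}-we_r$, so that $T_jf(0)=f(0)\psi(\xi)$. Let $\xi^{(l)}$ be the list $\xi$ with entry $l$ removed. For $k\ne j$, the operators $\partial_k$ and $T_j$ commute. Multiplying (9) by (10) and extracting the same coefficient gives
$$\partial_kT_jf(0)=f(0)\Big(\omega_0\psi(\xi)+\sum_l\omega_l\psi(\xi^{(l)})\Big).$$

The list $\xi^{(l)}$ has $m-2$ entries, with sum at most $m-1$. Applying (11) with $s=r-1$ gives
$$e_{r-1}(\xi^{(l)})\le\frac{m-r}{r-1}\cdot\frac{m-1}{m-2}\,e_{r-2}(\xi^{(l)})=\lambda e_{r-2}(\xi^{(l)}).$$
Hence
$$\psi(\xi)-\psi(\xi^{(l)})=\xi_l\big(e_{r-2}(\xi^{(l)})-we_{r-1}(\xi^{(l)})\big)\ge0.$$
It follows that $\Phi_k^{T_jf}(0)\le\omega_0+\sum_l\omega_l=\Phi_k^f(0)$. $\square$

Consider
$$f_0(z)=\det(G^{-1}+\operatorname{diag}z)^{m-1}.$$
This polynomial is good, and $\Phi_j^{f_0}(0)=(m-1)G_{jj}\le m-1$. This is the only place where the size of $G$ enters.

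Set $f_j=T_jf_{j-1}$. The polynomial $f_{j-1}$ has degree exactly $m-1$ in $z_j$: the earlier operators do not raise that degree, and the monomial $\prod_{k<j}z_k^{m-r}\prod_{k\ge j}z_k^{m-1}$ has a positive coefficient. Lemma 7 therefore applies at every step, and $f_N$ is good.

### C.3 Choosing the Placement

Let $F(\zeta)=\det(Q+\operatorname{diag}\zeta)$, with one variable $\zeta_{ji}$ for each row $j$ and machine $i$. This polynomial is stable and multi-affine. Put $D_j=\sum_i\partial_{\zeta_{ji}}$.

Under the substitution $\zeta_{ji}=z_j$, the operator $D_j$ becomes $\partial_j$. By (8), the polynomial $F$ becomes $f_0(z)\prod_j(z_j-w)$. Thus
$$\big(D_1^r\cdots D_N^rF\big)(x\mathbf 1)=(r!)^Nf_N(x,\dots,x).\tag{12}$$
Since $f_N$ is good, all roots of (12) are real and negative.

We replace the $rN$ factors $D_j$, one at a time, by single derivatives $\partial_{\zeta_{ji}}$. At each step, the current polynomial in $x$ is the sum of the polynomials obtained from the possible choices of $i$.

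- A machine already chosen for row $j$ contributes zero, since $F$ is multi-affine.
- Every other choice contributes a nonempty sum of monic polynomials $\det(xI+Q_\Omega)$ of degree $(m-r)N$.
- A convex combination of these choices replaces $D_j$ by a derivative in a nonnegative direction, so it is real-rooted by (S1).

By (S2), some choice does not increase the largest root. At the end, each row has been given to $r$ distinct machines, and the resulting $\det(xI+Q_\Omega)$ has only negative roots. Thus $Q_\Omega\succ0$, and Lemma 6 proves (3).

Now let $A$ have rows of norm at most one, and apply (3) to $G=(AA^T+\epsilon I)/(1+\epsilon)$. Multiply by $A^T$ on the left and by $A$ on the right. Since $\Pi_i\succeq A_{S_i}^T(A_{S_i}A_{S_i}^T+\epsilon I)^{-1}A_{S_i}$, we obtain
$$X\succeq H\big(H+(\epsilon+(1+\epsilon)\lambda)I\big)^{-1}.$$
There are finitely many placements, so one of them works along a sequence $\epsilon\to0$. This proves $\lambda^*(m,r)\le\lambda_{m,r}$.

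### C.4 The Lower Bound

Fix $1\le r<m$ and $\lambda>0$. Let $G=(1-\tau)I+\tau J$ with $\tau=N^{-1/2}$, and let $A=G^{1/2}$. Suppose that, for all large $N$, some placement with at most $r$ copies satisfies (1). Adding rows to a machine only increases its projection, so we may assume that there are exactly $r$ copies. Since $A$ is invertible, (1) is equivalent to
$$\frac1m\sum_iG_{S_i}^{-1}\succeq(G+\lambda I)^{-1}.\tag{13}$$

Write $s_i=|S_i|$. Testing (13) on $\mathbf 1$ gives
$$\frac1m\sum_i\frac{\tau s_i}{1-\tau+\tau s_i}\ge\frac{\tau N}{1-\tau+\lambda+\tau N}\longrightarrow1.$$
Every summand is less than one, so $\tau s_i\to\infty$ for every $i$.

Let $S_1$ be a smallest set, and write $s_1=qN$, where $q\le r/m$. Let $y$ be the indicator vector of $S_1$, and put $n_i=|S_1\cap S_i|$. By the Sherman–Morrison formula,
$$y^TG_{S_i}^{-1}y=\frac1{1-\tau}\Big(n_i-\frac{\tau n_i^2}{1-\tau+\tau s_i}\Big)=n_i-\frac{n_i^2}{s_i}+o(s_1).$$
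The term $i=1$ is $o(s_1)$. For the others, $\sum_{i>1}n_i=(r-1)s_1$ and $\sum_{i>1}s_i=rN-s_1$. The Cauchy–Schwarz inequality then gives
$$\sum_iy^TG_{S_i}^{-1}y\le(r-1)s_1-\frac{(r-1)^2s_1^2}{rN-s_1}+o(s_1)=\frac{r(r-1)(1-q)}{r-q}\,s_1+o(s_1).$$

On the other side, $y^T(G+\lambda I)^{-1}y\ge(1-q)s_1/(1+\lambda)$. Since $1-q\ge1/m$, inequality (13) yields
$$\frac1{1+\lambda}\le\frac{r(r-1)}{m(r-q)}+o(1)\le\frac{r-1}{m-1}+o(1).$$
For $r=1$ this is impossible. For $r\ge2$ it gives $\lambda\ge(m-r)/(r-1)$. $\square$
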